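# LOWER BOUNDS FOR THE GAUSS–NEWTON METHOD AT QUASI-REGULAR POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng proved that the Gauss–Newton method for minimizing $h\circ F$ converges from a quasi-regular initial point whose residual is small in relation to the quasi-regular radius and bound function. We study the limits of this result when $F$ is polynomial and the inclusion $F(x)\in\operatorname{argmin}h$ is a system of equations and inequalities. If the origin is a quasi-regular solution and $F$ has bounded degree and bounded integer coefficients, the radius of convergence is at worst doubly exponentially small in the number of unknowns and constraints. For the method without a step bound this order is optimal, even if exceptional initial points are allowed. Indeed, we construct square systems of degree six for which every point of a fixed cube about the solution is quasi-regular, and yet the method succeeds from only a doubly exponentially small proportion of that cube. We also show that deciding quasi regularity is complete for the universal theory of the reals, already for square quadratic systems. Finally, for square systems of degree at most seven, a condition is coNP-hard to decide whenever it follows from quasi regularity and implies convergence, without a step bound, from a set of positive upper density at the solution.

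**Key words.** Gauss–Newton method, convex composite optimization, quasi regularity, radius of convergence, computational complexity

**AMS subject classifications.** Primary, 65H10, 90C30; Secondary, 68Q17

**1. Introduction.** Let $h$ be a real-valued convex function on $\mathbb R^m$ with a nonempty set $C$ of minimizers, and let $F:\mathbb R^v\to\mathbb R^m$ be smooth. We are concerned with the problem

$$\min_{x\in\mathbb R^v}h(F(x))\tag{1.1}$$

and with the inclusion

$$F(x)\in C,\tag{1.2}$$

whose solutions also solve (1.1). The Gauss–Newton method is taken in the form studied by Burke and Ferris [6].

ALGORITHM A $(\eta,\Delta,x_0)$. Fix $1\le\eta<+\infty$ and $0<\Delta\le+\infty$. Let $D_\Delta(x)$ be the set of minimizers of $d\mapsto h(F(x)+F'(x)d)$ subject to $\|d\|\le\Delta$. At the point $x_k$, terminate if $0\in D_\Delta(x_k)$. Otherwise put $x_{k+1}=x_k+d_k$, where $d_k$ is any element of $D_\Delta(x_k)$ whose norm is at most $\eta$ times the least possible.

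Write $\mathcal D(x)=\{d:F(x)+F'(x)d\in C\}$. Li and Ng [15] call $x_0$ *quasi-regular* if there are $r>0$ and a positive nondecreasing function $\beta$ on $[0,r)$ such that

$$\mathcal D(x)\ne\emptyset\quad\text{and}\quad d(0,\mathcal D(x))\le\beta(\|x-x_0\|)\,d(F(x),C)\qquad\text{whenever }\|x-x_0\|<r.\tag{1.3}$$

The best choices of $r$ and $\beta$ are the *quasi-regular radius* and the *quasi-regular bound function*. Their main theorem [15, Theorem 4.1] gives convergence when $d(F(x_0),C)$ is small in terms of these two objects and of a Lipschitz-type bound for $F'$. It has been extended in several directions [1, 8, 12, 16].

Every regular point in the sense of [6] is quasi-regular, and under Robinson's condition $r$ and $\beta$ can be estimated from $F'(x_0)$ and the Lipschitz bound [15, Proposition 3.7]. At the nonregular points of [15, Examples 6.1 and 6.4] they are found by calculations particular to each example. This leaves three questions. How poor can $r$ and $\beta$ be? When they are poor, is the fault in the theorem or in the algorithm? Can the hypothesis, or some weaker one, be checked efficiently?

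We answer these questions for polynomial maps and for

$$C=\{0\}^{m'}\times(-\infty,0]^{m-m'}.\tag{1.4}$$

The point under examination is the origin. Suppose that $F$ has degree at most $D$ and integer coefficients of at most $\tau$ bits. In section 3 we show that, if the origin is quasi-regular, then (1.3) holds with

$$r=1/\beta=2^{-\tau D^{O(v+m)}}.\tag{1.5}$$

If the origin is also a solution, a ball of convergence of this order follows. At a regular zero of a system of equations, the exponent is only polynomial in the data.

Our main results, in section 5, show that the loss is real. They concern square systems with $C=\{0\}$ and $\Delta=+\infty$, and they hold for every $\eta$ and every $h$ minimized only at $0$.

* There are systems of degree six in $v=8\ell+5$ unknowns, with bounded coefficients, such that the origin is a solution and all points of $(-\frac1{10},\frac1{10})^v$ are quasi-regular, but the algorithm fails from almost every point of this cube outside a slab of width $2^{2-2^\ell}$ (Theorem 5.3). Hence the doubly exponential order in (1.5) cannot be removed by a finer majorant, nor by choosing the initial point at random in the cube. The radius of convergence can be doubly exponentially small already for quadratic systems (Theorem 5.2).
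* Deciding quasi regularity is $\forall\mathbb R$-complete, already for quadratic systems. Every weaker condition that still implies convergence from almost all nearby points is $\forall\mathbb R$-hard (Theorem 5.1).
* For systems of degree at most seven, it is coNP-hard to distinguish a quasi-regular zero from a zero at which the successful initial points have density zero (Theorem 5.4). So the difficulty remains if one asks only for convergence from a conical region, as is usual for singular equations [10, 13].

An example in section 6 shows that the exponent in (1.5) has the right order in $\tau$ and $D$ as well.

We know of no earlier lower bound or hardness result for quasi regularity. The lower bounds of [23] for Gauss–Newton methods count oracle calls, which is a different question. Closer in kind are the hardness of testing local optimality [17] and the $\forall\mathbb R$-completeness of convexity [4] and of asymptotic stability for a class of quadratic vector fields [3].

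Several of our tools are borrowed: repeated squaring (see [18]), the replacement of "sufficiently small" by "doubly exponentially small" [5, 20], the encoding of polynomial equations by rank conditions [7], cycles of prime lengths [21], and a quintic iteration for the sign function [14]. What we add is a square system whose Newton step magnifies the residual by a factor that depends only on a direction, together with regular subsystems whose own Newton iterations steer nearly every initial point toward a direction of large magnification.

**2. Preliminaries.** We write $\|\cdot\|$ for the maximum norm and its operator norm, and $|\cdot|$ for the Euclidean norm. Distances and the open balls $\mathbf B(x,r)$ refer to $\|\cdot\|$. A sequence at which the algorithm terminates is continued as a constant sequence. Part (a) of the next definition follows [15, Definition 5.9].

DEFINITION 2.1. (a) *A point $x_0$ is an $(\eta,\Delta)$-approximate solution if every sequence generated by Algorithm A $(\eta,\Delta,x_0)$ converges to a solution of (1.2) and satisfies $\|d_{k+1}\|\le2^{-2^k}\|d_k\|$ for all $k\ge0$.*

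(b) *Let $m=v$ and $C=\{0\}$. A point $x_0$ is a failure point if $F'(x_k)$ is invertible along the whole Newton sequence $x_{k+1}=x_k-F'(x_k)^{-1}F(x_k)$, and $\liminf_k\|F(x_k)\|>0$.*

If $x_0$ is a failure point, then each $D_\infty(x_k)$ consists of the Newton step alone. Thus Algorithm A $(\eta,+\infty,x_0)$ has exactly one run, whatever $h$, $\eta$, and the norms may be, and no subsequence of that run tends to a solution. The failure points form a Borel set.

The following lemma is a version of [15, Theorem 5.1]. We include the standard proof because that theorem is stated for regular points.

LEMMA 2.2. *Suppose that (1.3) holds with a constant $\beta$, that $F'$ has Lipschitz constant $L>0$ on $\mathbf B(x_0,r)$, and that*

$$\xi:=\eta\beta\,d(F(x_0),C)\le\min\{1/(\eta\beta L),\ r/2,\ \Delta\}.$$

*Then $x_0$ is an $(\eta,\Delta)$-approximate solution.*

*Proof.* Put $\xi_k=\eta\beta\,d(F(x_k),C)$. If $x_k\in\mathbf B(x_0,r)$ and $\xi_k\le\Delta$, then $D_\Delta(x_k)=\{d\in\mathcal D(x_k):\|d\|\le\Delta\}$, so $d_k\in\mathcal D(x_k)$ and $\|d_k\|\le\xi_k$. If also $x_{k+1}\in\mathbf B(x_0,r)$, Taylor's formula gives $\xi_{k+1}\le\frac12\eta\beta L\|d_k\|^2$. By induction,

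$$\tfrac12\eta\beta L\xi_k\le2^{-2^k},\qquad\xi_k\le2^{-k}\xi,\qquad\|x_{k+1}-x_0\|<r,\qquad\xi_{k+1}\le2^{-2^k}\|d_k\|.$$

The assertion follows. □

LEMMA 2.3. *There is an absolute constant $c_0$ with the following property. Let $\Phi(\varepsilon,X)$, with $X\in\mathbb R^k$, be a Boolean combination of sign conditions on at most $k+3$ integer polynomials. Let their degrees be at most $d$, where $d\ge2$, and let their coefficients have at most $b$ bits. If*

$$E=\{\varepsilon>0:\Phi(\varepsilon,X)\text{ holds for all }X\}$$

*is a nonempty interval with left endpoint $0$, then $2^{-b\,d^{c_0k}}\in E$.*

*Proof.* By effective quantifier elimination [2, Theorem 14.16], $E$ is described by sign conditions on univariate integer polynomials whose coefficients have $b\,d^{O(k)}$ bits. If $\sup E$ is finite, it is a positive root of a nonzero one of them. Cauchy's bound for roots gives the result. □

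The class $\forall\mathbb R$ consists of the problems that reduce in polynomial time to deciding the truth of universal sentences over the ordered field $\mathbb R$. The complements of these problems form $\exists\mathbb R$. One has $\mathrm{coNP}\subseteq\forall\mathbb R\subseteq\mathrm{PSPACE}$; see [20]. Polynomials are input as lists of monomials, with rational coefficients in binary and exponents in unary. We quote two known results.

LEMMA 2.4. (i) [19, Lemma 3.9] *It is $\exists\mathbb R$-complete to decide whether given rational polynomials of degree at most two have a common zero in the closed Euclidean unit ball.*

(ii) [9, problem LO4] *Given three-element subsets of $\{1,\dots,b\}$, called clauses, it is NP-complete to decide whether some vector in $\{-1,1\}^b$ has exactly one entry $1$ in each clause.*

**3. Estimates at quasi-regular points.** In this section $C$ is given by (1.4). The components of $F$ have degree at most $D$, where $D\ge2$, and integer coefficients of at most $\tau$ bits. Rational coefficients reduce to this case, since multiplying $F$ by a positive integer does not change $\mathcal D(x)$.

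THEOREM 3.1. *There is an absolute constant $c$ such that, if the origin is quasi-regular, then (1.3) holds at $x_0=0$ with $r=1/\beta=2^{-\tau D^{c(v+m)}}$. Moreover, the problem of deciding whether the origin is quasi-regular belongs to $\forall\mathbb R$.*

*Proof.* Let $C^\ominus=\mathbb R^{m'}\times[0,+\infty)^{m-m'}$ be the polar cone of $C$, and let $R\ge0$. The set $\mathcal D(x)$ contains a vector with $|d|\le R$ exactly when $F(x)$ lies in the closed convex set $C+\{F'(x)d:|d|\le R\}$. By separation, this means that

$$\langle\lambda,F(x)\rangle\le R\,|F'(x)^T\lambda|\qquad\text{for all }\lambda\in C^\ominus.$$

Consider the statement that, for all $x\in\mathbb R^v$, $\lambda\in C^\ominus$, and $y\in C$,

$$|x|^2\le\varepsilon^2,\ \ \langle\lambda,F(x)\rangle\ge0\quad\Longrightarrow\quad\varepsilon^2\langle\lambda,F(x)\rangle^2\le|F(x)-y|^2\,|F'(x)^T\lambda|^2.\tag{3.1}$$

It says that (1.3) holds in Euclidean norms, with $\beta=1/\varepsilon$, on the closed ball of radius $\varepsilon$. The set $E$ of $\varepsilon>0$ for which it is true is therefore nonempty exactly when the origin is quasi-regular, and $E$ is then an interval with left endpoint $0$.

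The statement has $v+2m$ quantified variables. It involves at most $2m+3$ polynomials, of degree at most $4D$, whose coefficients have $O(\tau+v\log D+\log m)$ bits. By Lemma 2.3 there is an absolute constant $c_1$ such that $E$, if nonempty, contains $2^{-\tau D^{c_1(v+m)}}$. Passing to maximum norms costs factors $\sqrt v$ and $\sqrt m$, which are absorbed by enlarging the constant.

For the last assertion, choose an integer $J\ge\log_2(\tau D^{c_1(v+m)})$ that is polynomial in the input length. The origin is quasi-regular if and only if (3.1) holds with $\varepsilon=\varepsilon_J$ for all $\varepsilon_0,\dots,\varepsilon_J$ satisfying $2\varepsilon_0=1$ and $\varepsilon_{j+1}=\varepsilon_j^2$. This is a universal sentence of polynomial length. □

COROLLARY 3.2. *There is an absolute constant $c'$ such that, if the origin is a quasi-regular solution of (1.2), then every $x_0$ with*

$$\|x_0\|\le\eta^{-2}\min\{1,\Delta\}\,2^{-\tau D^{c'(v+m)}}$$

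*is an $(\eta,\Delta)$-approximate solution.*

*Proof.* Let $\varepsilon$ be the radius in Theorem 3.1. On the unit ball, $L=2^\tau D^2(D+1)^v$ is a Lipschitz constant for both $F$ and $F'$. If $\|x_0\|\le\varepsilon^2\min\{1,\Delta\}/(4\eta^2L^2)$, then Lemma 2.2 applies with $r=\varepsilon/2$ and $\beta=1/\varepsilon$. □

*Remark 3.1.* Suppose that $C=\{0\}$ and that the origin is regular, that is, $F'(0)$ is onto. Then $\det(F'(0)F'(0)^T)\ge1$, so the least singular value of $F'(0)$ is at least $(2^\tau\sqrt{mv})^{1-m}$. By [15, Proposition 3.7], the exponents in Theorem 3.1 and Corollary 3.2 can then be replaced by polynomials in $v,m,D,\tau$.

**4. Systems attached to quadratic forms.** From now on $C=\{0\}$. Let $q=(q_1,\dots,q_N)$, where $q_j(U)=U^TA_jU$ for $U=(U_0,\dots,U_n)\in\mathbb R^{n+1}$ and the matrices $A_j$ are rational and symmetric. We call $q$ *anisotropic* if $q(U)=0$ only for $U=0$. A vector $U$ is *admissible* if $U_0\ne0$ and $q(U)\ne0$. When $U_0\ne0$ we put $\hat U=U/U_0$.

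For $z=(z_0,\dots,z_n)$ and $Y=(y,z)\in\mathbb R^{N+n}\times\mathbb R^{n+1}$, define

$$M(U)z=\big((U^TA_jz)_{1\le j\le N},\ (U_0z_i-U_iz_0)_{1\le i\le n}\big),$$

$$B(U)Y=\big(U_0y-M(U)z,\ M(U)^Ty\big).$$

The matrix $B(U)$ is square and depends linearly on $U$. Let $e_0=(1,0,\dots,0)\in\mathbb R^{n+1}$ and $e=(0,e_0)$, so that $\langle e,Y\rangle=z_0$.

LEMMA 4.1. *If $U$ is admissible, then $B(U)$ is invertible. The vector $Z(U):=U_0B(U)^{-1}e$ depends only on $\hat U$, and*

$$\kappa(U):=\langle e,Z(U)\rangle\ge|q(\hat U)|^{-2}.\tag{4.1}$$

*If $q$ is anisotropic, then $Z$ is bounded on $\{U:U_0\ne0\}$.*

*Proof.* Since $B(U)=U_0B(\hat U)$, we may assume that $U_0=1$. Write $M=M(U)$, and note that $MU=(q(U),0)$. If $Mz=0$, the last $n$ rows give $z=z_0U$, and the first $N$ rows then give $z_0=0$. So $M$ is injective. It follows that $B(U)$ is invertible and that $Z(U)=(M\zeta,\zeta)$, where $M^TM\zeta=e_0$. In particular $\kappa(U)=\zeta_0=|M\zeta|^2$. Now (4.1) follows from

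$$1=\langle e_0,U\rangle=\langle M\zeta,MU\rangle\le\kappa(U)^{1/2}|q(U)|.$$

Let $q$ be anisotropic. There are $c_2,c_3>0$ such that $|q(U)|\ge c_2|U|^2$ and $|(U^TA_jz)_j|\le c_3|U||z|$ for all $U$ and $z$. Write $z=z_0U+z'$. The last $n$ rows of $M$ give $|z'|\le|Mz|$, and the first $N$ rows give

$$c_2|z_0||U|^2\le|z_0||q(U)|\le(1+c_3|U|)\,|Mz|.$$

As $|U|\ge1$, we obtain $|z|\le c_4|Mz|$ with $c_4=1+(1+c_3)/c_2$. Hence $|M\zeta|^2=\zeta_0\le c_4|M\zeta|$. Therefore $|M\zeta|\le c_4$ and $|\zeta|\le c_4^2$. □

We put $Z(U)=0$ when $U_0=0$, so that $B(U)Z(U)=U_0e$ holds in this case too.

The unknown of our systems is $x=(t,u,Y,w)$, with $t,w\in\mathbb R$ and $u\in\mathbb R^{n+1}$. Its dimension is $v=3n+N+4$. We write $a=\langle e,Y\rangle$. The first system is quadratic:

$$F_q(x)=\big(t+t^2,\ \ (1+t)u,\ \ B(u)Y+tu_0e,\ \ w+w^2+a\big).\tag{4.2}$$

The second depends also on a polynomial map $\phi:\mathbb R^{n+1}\to\mathbb R^{n+1}$ such that

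$$\phi(0)=0\quad\text{and}\quad\|\phi'(u)-I\|\le\tfrac14\quad\text{for }\|u\|<\tfrac1{10}.\tag{4.3}$$

It is defined by

$$F_{q,\phi}(x)=\big(t+t^2,\ \ \phi(u),\ \ B(\phi(u))Y+t^2\phi_0(u)e,\ \ w+w^2+a\big).\tag{4.4}$$

Let $\mathcal N(u)=u-\phi'(u)^{-1}\phi(u)$ be the Newton map of $\phi$. For $\|u\|<\frac1{10}$, condition (4.3) gives $\|\phi(u)\|\ge\frac34\|u\|$ and $\|\mathcal N(u)\|\le\frac23\|u\|$.

In the rest of this section $F$ is either of the two systems. We write $U=u$ for $F_q$ and $U=\phi(u)$ for $F_{q,\phi}$.

LEMMA 4.2. *Let $|t|,\|u\|<\frac1{10}$ and $w\ne-\frac12$, and suppose that $U$ is admissible or $U_0=0$. Put $\nu=t/(1+2t)$. Define $x^+$ by*

$$u^+=\nu u,\qquad Y^+=(1-\nu)Y+\nu Z(U)\qquad\text{if }F=F_q,\tag{4.5}$$

$$u^+=\mathcal N(u),\qquad Y^+=Y+2(1-\nu)t^2Z(U)\qquad\text{if }F=F_{q,\phi},\tag{4.6}$$

*and, in both cases, with $a^+=\langle e,Y^+\rangle$,*

$$t^+=\nu t,\qquad w^+=\frac{w^2-a^+}{1+2w}.\tag{4.7}$$

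*Then $x^+-x\in\mathcal D(x)$. If $U$ is admissible, then $F'(x)$ is invertible.*

*Proof.* We solve $F(x)+F'(x)d=0$ block by block. The first block gives $d_t=-(1-\nu)t$.

For $F_q$, the second block gives $d_u=-(1-\nu)u$. The third block then reads

$$B(u)(d_Y+\nu Y)=(1-2\nu)tu_0e=\nu u_0e.$$

For $F_{q,\phi}$, the second block gives $\phi'(u)d_u=-U$. The third block then reads

$$B(U)d_Y=-2t\,d_t\,U_0e=2(1-\nu)t^2U_0e.$$

Since $B(U)Z(U)=U_0e$, these equations are solved by (4.5) and (4.6). The last block gives the formula for $w^+$. Finally, $F'(x)$ is block triangular, with diagonal blocks $1+2t$, then $(1+t)I$ or $\phi'(u)$, then $B(U)$, and $1+2w$. □

PROPOSITION 4.3. *We have $F(0)=0$, and the following assertions hold.*

(i) *$d(x,F^{-1}(0))\le2\|F(x)\|$ for all $x\in\mathbf B(0,\frac1{10})$.*

(ii) *If $q$ is anisotropic, then (1.3) holds at the origin with $r=\frac1{10}$ and a constant $\beta$. In particular, every point of $\mathbf B(0,\frac1{10})$ is quasi-regular.*

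*Proof.* On this ball, $|t|$ and $\|u\|$ are at most $2\|F(x)\|$. Replacing $t$ and $u$ by $0$ and $a$ by $-w-w^2$ produces a zero of $F$. This proves (i).

If $q$ is anisotropic, Lemma 4.2 applies throughout the ball, and $Z$ is bounded. Hence $t^+-t$, $u^+-u$, and $Y^+-Y$ are bounded by a constant multiple of $\|F(x)\|$. The same is true of

$$w^+-w=-\frac{(w+w^2+a)+(a^+-a)}{1+2w}.$$

This proves (ii). □

PROPOSITION 4.4. *Let $|t|,\|u\|,\|Y\|<\frac1{10}$. In each of the following cases, $(t,u,Y,w)$ is a failure point for all but countably many $w$.*

(i) *$F=F_q$, the vector $u$ is admissible, and $t>2|q(\hat u)|^2$.*

(ii) *$F=F_{q,\phi}$, the vectors $U^{(k)}=\phi(\mathcal N^k(u))$ are admissible for all $k\ge0$, and for at least one $k$,*

$$|q(\hat U^{(k)})|\le(|t|/2)^{2^k}.\tag{4.8}$$

*Proof.* The recursions for $t,u,Y$ do not involve $w$. Denote the successive values of $t,\nu,a$ by $t_k,\nu_k,a_k$. They satisfy $t_k^2/2\le t_{k+1}\le|t_k|/8$. We first show that $a_k\ge1$ for all large $k$.

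In case (i), every $\nu_k$ lies in $(0,1)$. So all iterates of $u$ are nonzero multiples of $u$. They are admissible and have the same value $\kappa$, and $\kappa>2/t>1$ by (4.1). Thus

$$a_1\ge-\tfrac1{10}+\frac{t\kappa}{1+2t}>1.$$

Each $a_{k+1}$ is a convex combination of $a_k$ and $\kappa$, so $a_k\ge1$ for all $k\ge1$.

In case (ii), we have $|t_k|\ge2(|t|/2)^{2^k}$ and $2(1-\nu_k)\ge1$. By (4.6) and (4.1),

$$a_{k+1}-a_k\ge t_k^2\,|q(\hat U^{(k)})|^{-2}.$$

So $\{a_k\}$ is nondecreasing, and it rises by at least $4$ at an index satisfying (4.8).

Each map $w\mapsto(w^2-a_{k+1})/(1+2w)$ is at most two-to-one. Hence only countably many initial values of $w$ ever lead to $-\frac12$. For all other values, Lemma 4.2 shows that the Newton sequence is defined. The last component of $F(x_k)$ is at least $a_k-\frac14$, which is eventually at least $\frac34$. □

*Remark 4.1.* Deleting the third block of $F$ leaves a system that is regular at the origin and has the same zeros nearby. Also, by Proposition 4.3(i), the local error bound used in [22] to analyze the Levenberg–Marquardt method holds with constant $2$. The lower bounds below thus concern Algorithm A and its hypotheses. The equations themselves are easy to solve.

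**5. Lower bounds.** We now make particular choices of $q$ and $\phi$. Statements about measure are deduced from Proposition 4.4 by Fubini's theorem.

**5.1. Quadratic systems.** If $F$ is affine and (1.2) is solvable, then every point is quasi-regular for the cones (1.4), by Hoffman's bound [11]. The degree in the next two theorems is therefore the least possible.

THEOREM 5.1. *Let $\mathcal P$ be a property of square quadratic systems with rational coefficients and $F(0)=0$. Suppose that*

(a) *$\mathcal P$ holds whenever the origin is quasi-regular;*

(b) *if $\mathcal P$ holds, then the failure points in some neighborhood of the origin form a null set.*

*Then deciding $\mathcal P$ is $\forall\mathbb R$-hard. In particular, deciding whether the origin is quasi-regular is $\forall\mathbb R$-complete, even for these systems.*

*Proof.* Take an instance of the problem in Lemma 2.4(i), in the variables $U_1,\dots,U_{n-1}$. Homogenize its polynomials to quadratic forms by means of $U_0$, and append the form $U_1^2+\dots+U_n^2-U_0^2$. Call the resulting family $q$. The system $F_q$ is computable in polynomial time. Every nontrivial zero of $q$ has $U_0\ne0$, and such a zero exists exactly when the instance is solvable.

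If the instance is not solvable, the origin is quasi-regular by Proposition 4.3, so $\mathcal P$ holds.

If it is solvable, then $q$ has a zero with $U_0=1$. The admissible vectors are dense, and $\hat u$ is unchanged by scaling $u$. So there are admissible $u$ for which both $\|u\|$ and $|q(\hat u)|$ are arbitrarily small. The open set described in Proposition 4.4(i) therefore meets every neighborhood of the origin, and $\mathcal P$ fails by (b).

Quasi regularity itself satisfies (b) by Corollary 3.2, and it lies in $\forall\mathbb R$ by Theorem 3.1. □

For the quantitative bounds we use the $N=n+1$ forms

$$q_1=U_0(2U_1-U_0),\qquad q_j=U_0U_j-U_{j-1}^2\quad(2\le j\le n),\qquad q_{n+1}=U_n^2.\tag{5.1}$$

If they all vanish, then $U_n,U_{n-1},\dots,U_0$ vanish in turn, so $q$ is anisotropic. Define $\theta$ by $\theta_0=1$ and $\theta_j=2^{-2^{j-1}}$ for $1\le j\le n$. Only the last form is nonzero at $\theta$, and

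$$|q(\theta)|=2^{-2^n}.\tag{5.2}$$

THEOREM 5.2. *For each $n\ge2$ there is a square quadratic system in $4n+5$ unknowns, with coefficients in $\{0,\pm\frac12,\pm1\}$, that has the following properties.*

(i) *The origin is a quasi-regular zero, with quasi-regular radius at least $\frac1{10}$.*

(ii) *The quasi-regular bound function of the origin is at least $2^{2^{n+1}}$ at every positive argument.*

(iii) *The failure points in $\mathbf B(0,2^{2-2^{n+1}})$ have positive measure.*

*Proof.* Take $F_q$ with $q$ as in (5.1). Assertion (i) follows from Proposition 4.3.

At $x=(t,t\theta,0,0)$, with $t>0$ small, we have $\|F_q(x)\|=t(1+t)$. By Lemma 4.2, the only element of $\mathcal D(x)$ has norm at least $t\kappa(\theta)/(1+2t)$. Letting $t\to0$ and using (4.1) and (5.2), we get (ii).

For (iii), apply Proposition 4.4(i) with $u$ near a small nonzero multiple of $\theta$ and $t$ near $3\cdot2^{-2^{n+1}}$. □

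**5.2. The volume of the set of convergence.** The failure points just found have $u$ very close to one line, and a random initial point would miss them. We now choose $\phi$ so that its Newton iteration puts every nearby $u$ exactly on that line. It performs two of the squarings in $\theta$ at each step, while $t$ is squared only once.

THEOREM 5.3. *For each $\ell\ge3$ there is a square system $F$ of degree six in $8\ell+5$ unknowns, with coefficients in $\frac18\mathbb Z\cap[-1,1]$, that has the following properties.*

(i) *$F(0)=0$, and every point of $\mathbf B(0,\frac1{10})$ is quasi-regular.*

(ii) *Almost every point of $\mathbf B(0,\frac1{10})$ whose first coordinate satisfies $|t|\ge2^{1-2^\ell}$ is a failure point.*

*Consequently, for $0<r\le\frac1{10}$, Algorithm A with $\Delta=+\infty$ converges to a solution from a proportion at most $2^{1-2^\ell}/r$ of $\mathbf B(0,r)$.*

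*Proof.* Let $n=2\ell$ and take $q$ from (5.1). Put $\phi(u)=u+H(u)$, where

$$H_0=u_0^4,\qquad H_1=\tfrac12u_0^4,\qquad H_2=\tfrac14u_0^4,\qquad H_j=u_{j-2}^4\quad(3\le j\le n).$$

Then (4.3) holds, and $F=F_{q,\phi}$ has the stated degree and coefficients. Assertion (i) follows from Proposition 4.3.

Since $H'(u)u=4H(u)$, the point $u^+=\mathcal N(u)$ satisfies

$$u^+=3H(u)-H'(u)u^+.\tag{5.3}$$

In particular $u_0^+=3u_0^4-4u_0^3u_0^+$, so $u_0\ne0$ implies $u_0^+\ne0$. Let $\|u\|<\frac1{10}$ and $u_0\ne0$, and write $u^{(k)}=\mathcal N^k(u)$. As $q$ is anisotropic, all the vectors $U^{(k)}=\phi(u^{(k)})$ are admissible.

We claim that

$$u^{(k)}_j=\theta_ju^{(k)}_0\qquad\text{for }1\le j\le n\text{ and }k\ge j/2.\tag{5.4}$$

For $j=1,2$ this follows from (5.3), because $H_j=\theta_jH_0$. Let $j\ge3$ and $k+1\ge j/2$. By induction on $j$, the relation for $j-2$ holds at both steps $k$ and $k+1$. Since $\theta_{j-2}^4=\theta_j$, equation (5.3) gives

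$$u_j^{(k+1)}=\theta_{j-2}^4\Big(3\big(u_0^{(k)}\big)^4-4\big(u_0^{(k)}\big)^3u_0^{(k+1)}\Big)=\theta_ju_0^{(k+1)}.$$

This proves (5.4).

Thus $u^{(\ell)}$ is a multiple of $\theta$. Since $H(\theta)=\theta$, we obtain $\hat U^{(\ell)}=\theta$. If $|t|\ge2^{1-2^\ell}$, then (5.2) gives

$$|q(\hat U^{(\ell)})|=2^{-4^\ell}\le(|t|/2)^{2^\ell}.$$

Assertion (ii) now follows from Proposition 4.4(ii). □

*Remark 5.1.* For fixed $\eta$, Corollary 3.2 applied to $8F$ gives a bound in the other direction. The $(\eta,+\infty)$-approximate solutions of this system therefore occupy a proportion $2^{-2^{\Theta(v)}}$ of $\mathbf B(0,\frac1{10})$.

**5.3. Convergence from a set of positive density.** We finally let the Newton iteration of $\phi$ run through all sign vectors. It approximates them with order three, and so eventually overtakes the quadratic decay of $t$.

THEOREM 5.4. *From an instance of the problem in Lemma 2.4(ii) one can compute, in polynomial time, a square system $F$ of degree seven with rational coefficients and $F(0)=0$ such that the following assertions hold.*

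(i) *If the instance is not solvable, then the origin is quasi-regular.*

(ii) *If it is solvable, then for $0<r\le\frac1{10}$ the points that are not failure points form a proportion at most $20r^{3/2}$ of $\mathbf B(0,r)$.*

*Proof.* Let $p_1,\dots,p_b$ be the first $b$ primes. We write $u=(\bar u,s)$, where $s\in\mathbb R$ and $\bar u$ has the coordinates $u_0$ and $u_{ij}$, for $1\le i\le b$ and $j\in\mathbb Z/p_i\mathbb Z$. The number of coordinates is polynomial in $b$. Let $q$ consist of the forms

$$s^2,\qquad u_{ij}^2-u_0^2\quad\text{for all }i,j,\qquad u_0\Big(u_0+\sum_{i\in K}u_{i0}\Big)\quad\text{for all clauses }K.$$

Then $q$ is anisotropic exactly when the instance is not solvable.

For $k\ge1$ define a sign vector $\sigma^{(k)}$ by $\sigma_0^{(k)}=1$ and

$$\sigma^{(k)}_{ij}=1\ \text{ if }j\equiv k-1\pmod{p_i},\qquad\sigma^{(k)}_{ij}=-1\ \text{ otherwise}.$$

By the Chinese remainder theorem, every vector in $\{-1,1\}^b$ equals $(\sigma^{(k)}_{i0})_i$ for infinitely many $k$.

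Let $\rho(\lambda)=(15\lambda-10\lambda^3+3\lambda^5)/8$. This polynomial is odd, $\rho(1)=1$, and $\rho'(\lambda)=\frac{15}8(1-\lambda^2)^2$. Hence

$$|\rho(\lambda)\mp1|\le3|\lambda\mp1|^3\qquad\text{if }|\lambda\mp1|\le0.1.\tag{5.5}$$

Define the homogeneous quintic map $H$ by $H_0=u_0^5$ and $H_{ij}=u_0^5\,\rho(u_{i,j-1}/u_0)$. Summing the absolute values of its coefficients gives

$$\|H(\bar u)\|\le3.5\|\bar u\|^5,\qquad\|H'(\bar u)\|\le17.5\|\bar u\|^4.\tag{5.6}$$

Put

$$\phi(\bar u,s)=\big(\bar u+H(\bar u)+s^2\sigma^{(1)},\ s\big),\qquad F=F_{q,\phi}.$$

Condition (4.3) follows from (5.6), and (i) follows from Proposition 4.3. It remains to prove (ii). The Newton map of $\phi$ is given by

$$s^+=0,\qquad\bar u^+=4H(\bar u)+s^2\sigma^{(1)}-H'(\bar u)\bar u^+.\tag{5.7}$$

*Admissibility.* Let $g(u)=\phi_0(u)|q(\phi(u))|^2$. The vector $U^{(k)}$ is admissible exactly when $g(\mathcal N^k(u))\ne0$. On the invariant hyperplane $s=0$, the polynomial $g$ is not identically zero, and $\mathcal N=4H+O(\|\bar u\|^9)$. Moreover,

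$$\det H'=\pm5u_0^4\prod_{i,j}u_0^4\,\rho'(u_{ij}/u_0)\not\equiv0.$$

So the restriction of $\mathcal N$ to this hyperplane has a Jacobian determinant that is not identically zero. Within the hyperplane, it therefore maps nonempty open sets onto sets with nonempty interior. It follows that none of the analytic functions $g\circ\mathcal N^k$ vanishes identically on $\{\|u\|<\frac1{10}\}$. Hence, for almost every $u$, all $U^{(k)}$ are admissible.

*The first step.* We use repeatedly the following fact about a vector $f$ and a sign vector $\sigma$ with $\sigma_0=1$:

$$\|f-\sigma\|\le\delta<1\quad\Longrightarrow\quad\|f/f_0-\sigma\|\le\frac{2\delta}{1-\delta}.\tag{5.8}$$

Let $x\in\mathbf B(0,r)$ satisfy $|s|\ge20r^{5/2}$ and $t\ne0$. This excludes a proportion at most $20r^{3/2}$ of the ball. For $k\ge1$ write $\mathcal N^k(u)=(\bar u^{(k)},0)$, and put

$$\alpha_k=u_0^{(k)},\qquad\varepsilon_k=\|\bar u^{(k)}/\alpha_k-\sigma^{(k)}\|,\qquad E_k=\max\{\alpha_k,\varepsilon_k\}.$$

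By (5.6), $\|4H(\bar u)\|\le14r^5\le0.035s^2$ and $\|H'(\bar u)\|<0.002$. Hence (5.7) gives $\|\bar u^{(1)}-s^2\sigma^{(1)}\|\le0.04s^2$. By (5.8), the inequalities

$$0<\alpha_k\le0.011,\qquad\varepsilon_k\le0.1\tag{5.9}$$

hold for $k=1$.

*The later steps.* Assume (5.9). By (5.5) and (5.6),

$$\|H(\bar u^{(k)})/\alpha_k^5-\sigma^{(k+1)}\|\le3\varepsilon_k^3,\qquad\|H'(\bar u^{(k)})\|\le26\alpha_k^4.$$

Equation (5.7), now with $s=0$, yields

$$\|\bar u^{(k+1)}/(4\alpha_k^5)-\sigma^{(k+1)}\|\le3\varepsilon_k^3+27\alpha_k^4.$$

It follows that $0<\alpha_{k+1}\le\alpha_k^3$ and, by (5.8), that $\varepsilon_{k+1}\le7\varepsilon_k^3+\alpha_k^3$. So (5.9) persists, and $3E_{k+1}\le(3E_k)^3$. Since $3E_1\le0.3$, we get $E_k\le2^{-3^{k-1}}$.

We have $U^{(k)}=(\bar u^{(k)}+H(\bar u^{(k)}),0)$ and $\|H(\bar u^{(k)})\|\le\alpha_kE_k$. One more use of (5.8), with $\delta=2E_k\le0.2$, gives

$$\|\hat U^{(k)}-(\sigma^{(k)},0)\|\le5\cdot2^{-3^{k-1}}.$$

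If the instance is solvable, then $q(\sigma^{(k)},0)=0$ for infinitely many $k$. Along these indices $|q(\hat U^{(k)})|=O(2^{-3^{k-1}})$. Since $t\ne0$, all sufficiently large ones satisfy (4.8). Proposition 4.4(ii) completes the proof. □

The next statement is immediate from Theorem 5.4 and Lemma 2.4(ii).

COROLLARY 5.5. *Let $\mathcal P$ be a property of square systems of degree at most seven with rational coefficients and $F(0)=0$. Suppose that $\mathcal P$ holds whenever the origin is quasi-regular. Suppose also that, whenever $\mathcal P$ holds, Algorithm A with $\Delta=+\infty$ converges to a solution from a set of positive upper density at the origin. Then deciding $\mathcal P$ is coNP-hard.*

**6. An example.** Theorems 5.2 and 5.3 keep the degree and the coefficients bounded. The following example lets them grow.

*Example 6.1.* Let $k,n\ge2$ and $\tau\ge3$ be integers. For $u\in\mathbb R^{n+1}$ put

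$$Q(u)=u_0^{2k-2}(2^\tau u_1-u_0)^2+\sum_{j=2}^n\big(u_0^{k-1}u_j-u_{j-1}^k\big)^2+u_n^{2k}.$$

This form vanishes only at $0$. Hence $\kappa(u):=u_0^{2k}/Q(u)$, with $\kappa(0):=0$, is bounded. Writing $T=t+t^2$, define

$$F(t,u,a,w)=\big(T,\ \ Tu,\ \ T\,(aQ(u)+tu_0^{2k}),\ \ w+w^2+a\big).$$

This is a square system of degree $2k+3$ in $n+4$ unknowns, with integer coefficients of absolute value at most $4^\tau$.

Let $|t|<\frac1{10}$ and $w\ne-\frac12$. The linearized equation is solved by (4.7) together with

$$u^+=u,\qquad a^+=a+(1-\nu)t\,\kappa(u).$$

The Jacobian is invertible when $t\ne0$ and $u\ne0$. As in Proposition 4.3, the origin is a quasi-regular zero.

Suppose that an initial point in $\mathbf B(0,\frac1{10})$ has $t\kappa(u)>2$. Then $a$ exceeds $1$ after one step and never decreases afterwards. As in Proposition 4.4, the point is a failure point for all but countably many $w$. On the nonzero multiples of the vector with $u_0=1$ and $u_j=2^{-\tau k^{j-1}}$, we have $\kappa=2^{2\tau k^n}$. So the failure points in $\mathbf B(0,2^{2-2\tau k^n})$ have positive measure.

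Thus the exponent $\tau D^{O(v+m)}$ in Corollary 3.2 has the correct order in the coefficient length, the degree, and the dimension simultaneously.

**7. Conclusion.** For polynomial equations of bounded degree and bounded integer coefficients, passing from a regular to a quasi-regular zero at the origin changes the guaranteed radius of convergence from $2^{-\mathrm{poly}(v+m)}$ to $2^{-2^{O(v+m)}}$. When $\Delta=+\infty$, the second order is attained by the algorithm itself, and in degree six it is attained by the volume of the set of convergence in a fixed cube. In this worst-case sense the criterion of [15] cannot be improved. Its hypothesis is $\forall\mathbb R$-complete, and weakening the hypothesis leaves it coNP-hard as long as convergence from a set of positive upper density is retained.

Our failure points do not cover a finite step bound $\Delta$, for which the iterates depend on $h$. We also do not know whether Theorems 5.3 and 5.4 hold for quadratic systems, or whether coNP can be replaced by $\forall\mathbb R$ in Corollary 5.5.
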